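# Hunting for an Idle Server: Attainable Search Lengths and Optimal Gradings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Customers arrive in a Poisson stream at a bank of servers. Each probes the servers in an order drawn independently from a fixed distribution, and engages the first idle one. For service times with decreasing failure rate (in particular, exponential ones), we determine exactly which equilibrium distributions of the search length are attainable as the system grows. They are described by one inequality, which also holds in every finite system. For these service times this solves, in the large-system limit, the problem of the best hunting scheme for a telephone grading. To keep a fraction $1-\varepsilon$ of the servers busy with loss probability $B$, an availability of $(4+o(1))/\varepsilon+\log_2\log(1/B)$ is necessary and sufficient as $\varepsilon,B\to0$. Erlang's ideal grading needs about $\varepsilon^{-1}\log(1/B)$. For exponential service times and loads up to one, we also show that random search asymptotically minimizes the mean cost among all adaptive searches without shared memory. For constant service times the inequality is false.

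**Keywords:** Queueing theory, search algorithms, gradings, hashing, correlation inequalities.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

This paper asks how quickly a customer can find an idle server by probing servers one at a time. Eschenfeldt, Gross and Pippenger [E] analyze one way of doing so, in which all customers of an $M/M/\infty$ system scan the servers in the same order. With arrival rate $\lambda$ and unit mean service time, they show that the number $L$ of probes satisfies
$$\mathrm{Ex}[L]=\frac{\lambda}{2}+\frac12\log\lambda+O(1),$$
and they find two terms of every higher moment. A common order uses few servers but many probes. We shall determine the trade-off between servers and probes over all orders of search.

Let there be $n$ servers, Poisson arrivals at rate $\lambda$, and independent positive service times with distribution $G$ and mean $1$. A *hunting scheme* is a probability distribution on sequences $\sigma=(\sigma_1,\sigma_2,\ldots)$ of servers, with repetitions allowed. Each customer draws a sequence independently, probes its terms in order, and engages the first idle server $\sigma_L$. If there is none, the customer is lost and $L=\infty$. This covers every rule that uses no information left by other customers and accepts the first idle server it finds. A scheme has *availability* $k$ if its sequences are constant from the $k$-th term on, so that the search may stop after $k$ probes.

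The system is empty whenever the $M/G/\infty$ system with the same customers is empty, so it has a unique equilibrium. In equilibrium we write
$$q_l=\Pr[L>l],\qquad p_l=\Pr[L=l]=q_{l-1}-q_l,\qquad B=\Pr[L=\infty].$$
We let $\varepsilon$ denote the expected fraction of idle servers. Little's law gives $n(1-\varepsilon)=\lambda(1-B)$.

In telephone switching, an arrangement that gives each call access to $k$ of $n$ trunks is called a *grading*. The design of efficient gradings is one of the oldest problems of traffic theory (see Wilkinson [W2] and Syski [S]). The classical benchmark is Erlang's *ideal grading* (see [B2]), in which each call hunts through $k$ trunks chosen uniformly at random. As $n\to\infty$, it has $B=(1-\varepsilon)^k$. Hunting in a preferred order has long been known to do better in some cases, and Beneš [B1] has studied optimal routing within a given progressive grading. We know of no determination of how well the best hunting scheme can do. The difficulty is that overflow traffic is not Poisson, and there is no formula for the equilibrium of a general scheme.

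The same model describes greedy open-address hashing in which fresh keys arrive, are never moved, and are deleted after independent lifetimes. Without deletions, Yao [Y] showed that uniform probing is asymptotically optimal for the average cost of retrieval. Farach-Colton, Krapivin and Kuszmaul [F] showed that multilevel tables, which go back to Broder and Karlin [B3], greatly reduce the worst-case expected cost. With deletions, the closest work known to us is that of Kanizo, Hay and Keslassy [K]. They analyze multilevel tables, and bound the overflow in terms of the mean number of probes, in a fluid model.

We say that $G$ has *decreasing failure rate* (DFR) if $1-G(x)=\exp(-\int_0^x h(t)\,dt)$ with $h$ nonincreasing. The exponential distribution and all mixtures of exponentials are DFR. In the sums below, a term with $p_l=0$ is zero, and a term with $p_l>0=q_l$ is infinite.

**Theorem 1:** *If $G$ is DFR, then for every $n$, every $\lambda$ and every hunting scheme,*
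$$\sum_{l\ge1}\frac{p_l^2}{q_l}\le\frac{n\varepsilon}{\lambda}=\frac n\lambda-(1-B).\tag{1.1}$$

**Theorem 2:** *Let $G$ be arbitrary and let $c>0$. Suppose that a distribution on $\{1,2,\ldots,\infty\}$ satisfies*
$$\sum_{l\ge1}\Bigl(p_l+\frac{p_l^2}{q_l}\Bigr)\le c.\tag{1.2}$$
*Then there are hunting schemes with $n=\lfloor c\lambda\rfloor$ servers for which $\Pr[L>l]\to q_l$ for every $l$ as $\lambda\to\infty$. If $p_l=0$ for $l>k$, they can be taken to have availability $k$.*

We prove these theorems in Sections 2 and 3. Together with Fatou's lemma, they show that for DFR service times the distributions attainable in the limit $n/\lambda\to c$ are exactly those satisfying (1.2). Every question about the best limiting distribution of $L$ thus becomes a problem of convex optimization.

The simplest consequence concerns the mean. With availability $k$, the Cauchy–Schwarz inequality and (1.1) give $\sum_{1\le l\le k}q_l\ge(1-B)(1-\varepsilon)/\varepsilon$. Hence
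$$\mathrm{Ex}[\min(L,k)]\ge\frac{1-B}{\varepsilon}.\tag{1.3}$$
That is, at least $1/\varepsilon$ probes are made per customer served, which is the limiting cost of random search. For other criteria random search is not optimal, as we show in Section 4. Let $g(w)=w+w^2$, and let $g_k$ be its $k$-th iterate.

**Theorem 3:** *If $G$ is DFR, then every hunting scheme with availability $k$ and loss probability $B$ satisfies*
$$\frac n\lambda\ge F_k(B)=1-B+4\max_{w\ge0}\bigl(w-B\,g_k(w)\bigr).\tag{1.4}$$
*For each $k$ and $0<B<1$, this bound is attained in the limit $\lambda\to\infty$. The least $k$ for which the optimal occupancy $(1-B)/F_k(B)$ is at least $1-\varepsilon$ is*
$$\frac{4+o(1)}{\varepsilon}+\log_2\log\frac1B\tag{1.5}$$
*as $\varepsilon$ and $B$ tend to $0$ in any manner.*

For example, with $k=10$ and $B=0.001$, the optimal occupancy is $0.652\ldots$, whereas that of a large ideal grading is $0.501\ldots$.

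**Theorem 4:** *Let $G$ be DFR, let $m\ge1$ be an integer, and set $\nu=1/(m+1)$. Among the distributions with $B=0$ attainable in the limit $\lambda/n\to1-\varepsilon$, the infimum of the $m$-th moment is asymptotic to $C_m/\varepsilon^m$ as $\varepsilon\to0$, where*
$$C_m=4^m\nu^2\left(\frac{\Gamma(2-\nu)}{\Gamma(1+\nu)}\right)^{m+1}.$$

Thus $C_1=1$ and $C_2=1.836\ldots$, whereas random search has the constant $m!$.

In Section 5 we allow a customer to pass over idle servers. An *adaptive search* is a randomized procedure, run independently by each customer, that chooses each probe in the light of that customer's earlier probes. Unless all $n$ servers are busy, it must end by engaging a server it has found idle. We charge it $C=1+{}$(the number of distinct busy servers probed). Probing in uniformly random order, and taking the first idle server, has mean cost
$$R(n,\lambda)=\sum_{0\le b\le n}\pi_b\,\frac{n+1}{n+1-b},$$
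where $\pi_b\propto\lambda^b/b!$ is Erlang's distribution for the number of busy servers.

**Theorem 5:** *Let $G$ be exponential. Every adaptive search satisfies*
$$\mathrm{Ex}[C]\ge\Bigl(1-O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr)R(n,\lambda),$$
*uniformly for $0<\lambda\le n$. If $\lambda\le(n+1)/2$, then $\mathrm{Ex}[C]\ge R(n,\lambda)$.*

Erlang's loss formula does not depend on $G$, and neither does Theorem 2. One might therefore expect the same of Theorem 1. In Section 6 we show that this is false.

**Theorem 6:** *For constant service times, there are $n$, $\lambda$ and a hunting scheme of finite availability that violate (1.3), and hence (1.1). There are arbitrarily large such systems with the same ratio $n/\lambda$ and the same distribution of $L$.*

## 2. The Hunting Inequality

Traffic engineers know that overflow traffic is burstier than Poisson traffic (see Wilkinson [W3]). The following lemma is a form of this principle that holds for every scheme. For exponential service times it follows from a theorem of Harris [H]. We call an event *increasing* if it depends only on the set of busy servers and is preserved when that set is enlarged.

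**Lemma 1:** *If $G$ is DFR, then any two increasing events are nonnegatively correlated in equilibrium.*

*Proof:* We use the Harris–FKG inequality for Poisson processes (Last and Penrose [L, Theorem 20.4]). It states that two square-integrable functionals of a Poisson process are nonnegatively correlated if both increase when points are added in a given region and both decrease when points are added outside it.

Start the system empty at time $-T$. Drive it by the Poisson process of arrivals $(t,\sigma)$, together with an independent unit-rate Poisson process of *marks* $(t,j,v)$, where $j$ is a server and $v>0$. Put
$$e_j(t)=\inf\{t'>t:\ \text{some mark }(t',j,v)\text{ has }v<h(t'-t)\}.$$
A customer who engages server $j$ at time $t$ releases it at time $e_j(t)$. Successive customers of a server use marks from disjoint intervals of time, so the service times are independent with distribution $G$.

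Since $h$ is nonincreasing,
$$t<t'<e_j(t)\quad\text{implies}\quad e_j(t')\le e_j(t).$$
Thus the interval $[t',e_j(t'))$ belonging to an unsuccessful probe of $j$ lies inside the service interval then in progress. It follows that the set of times at which $j$ is busy is the union of the intervals $[t,e_j(t))$ over *all* probes of $j$, successful or not.

Now add arrivals, or remove marks. No $e_j(t)$ decreases. By induction on the arrival times, each original customer finds busy every server that was busy before, and so makes every probe made before. Hence the set of servers busy at time $0$ can only grow. (On the null set of configurations with simultaneous or infinitely many arrivals in $[-T,0]$, declare all servers busy. This preserves monotonicity.) The Harris–FKG inequality therefore applies at time $0$, and we let $T\to\infty$. ∎

We now prove Theorem 1. Let $y_j$ be the probability that server $j$ is busy, and put
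$$s_{l,j}=\Pr[\sigma_l=j,\ L=l],\qquad f_{l,j}=\Pr[\sigma_l=j,\ L>l].$$
An arriving customer sees the equilibrium state, which is independent of that customer's sequence $\sigma$. Given $\sigma$, the event that $\sigma_1,\ldots,\sigma_{l-1}$ are all busy is increasing. So is the event that $j$ is busy. Applying Lemma 1 and averaging over $\sigma$, we obtain
$$f_{l,j}\ge y_j\,(s_{l,j}+f_{l,j}).\tag{2.1}$$
Little's law for server $j$ reads
$$y_j=\lambda\sum_{l\ge1}s_{l,j}.\tag{2.2}$$
If $y_j>0$, then (2.1) and (2.2) yield
$$\sum_{l\ge1}\frac{s_{l,j}^2}{f_{l,j}}\le\frac{1-y_j}{y_j}\sum_{l\ge1}s_{l,j}=\frac{1-y_j}{\lambda}.$$
If $y_j=0$, the sum on the left vanishes, so it is again at most $(1-y_j)/\lambda$. Since $p_l=\sum_js_{l,j}$ and $q_l=\sum_jf_{l,j}$, the Cauchy–Schwarz inequality gives
$$\sum_{l\ge1}\frac{p_l^2}{q_l}\le\sum_j\sum_{l\ge1}\frac{s_{l,j}^2}{f_{l,j}}\le\sum_j\frac{1-y_j}{\lambda}=\frac{n\varepsilon}{\lambda}.$$
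This proves (1.1).

A weaker inequality holds for every $G$. Put $t_{l,j}=\Pr[\sigma_l=j]$. Then $s_{l,j}\le t_{l,j}(1-y_j)$ and $\sum_jt_{l,j}=1$, so
$$p_l^2\le\sum_j\frac{s_{l,j}^2}{t_{l,j}}\le\sum_js_{l,j}(1-y_j).$$
Summing over $l$ and using (2.2), we get
$$\sum_{l\ge1}p_l^2\le\frac{n\varepsilon}{\lambda}.\tag{2.3}$$
In particular, availability at least $(1-B)(1-\varepsilon)/\varepsilon$ is necessary whatever the service times.

## 3. Multilevel Schemes

We prove Theorem 2 using the familiar multilevel arrangement. Condition (1.2) implies that every $q_l$ is positive, and its $l$-th term equals $p_lq_{l-1}/q_l$.

Fix $k$. Form disjoint groups of $n_1,\ldots,n_k\ge1$ servers, with
$$\frac{n_l}{\lambda}\to\frac{p_l\,q_{l-1}}{q_l}\qquad\text{and}\qquad\sum_l n_l\le\lfloor c\lambda\rfloor.$$
This is possible by (1.2). For $1\le l\le k$, let the $l$-th probe go to an independent uniformly random server of the $l$-th group.

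Let $Y_l(t)$ be the fraction of the $l$-th group that is busy at time $t$, and put $Q_l=Y_1\cdots Y_l$, with $Q_0=1$. Then $\Pr[L>l]=\mathrm{Ex}[Q_l]$. We shall show by induction on $l$ that
$$\mathrm{Ex}\,|Q_l-q_l|\to0.\tag{3.1}$$
If $p_l=0$, then Little's law gives $\lambda\,\mathrm{Ex}[Q_{l-1}-Q_l]\le n_l=o(\lambda)$, and (3.1) follows. Suppose then that $p_l>0$.

Condition on the entire history $\mathcal H$ of the first $l-1$ groups. The customers who overflow these groups then form a Poisson process of rate $\lambda Q_{l-1}(t)$. To see this, replace them by those customers of an independent copy of the arrival stream who would overflow. This changes neither $\mathcal H$ nor the law of the input.

Given $\mathcal H$, the servers of the $l$-th group are therefore independent. Each is fed by a Poisson process of rate $r(t)=\lambda Q_{l-1}(t)/n_l$. This rate is bounded by a constant $r_1$. By the inductive hypothesis, $\mathrm{Ex}|r(t)-r_0|\to0$, where $r_0=q_l/p_l$.

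Let $P$ be the conditional probability, given $\mathcal H$, that one such server is busy at time $0$. Couple this server on $[-T,0]$ with a server that starts in the same state and is fed at the constant rate $r_0$. We use three facts.

- The two servers disagree with conditional probability at most $\int_{-T}^0|r(t)-r_0|\,dt$.
- The residual service time at $-T$ exceeds $T/2$ with conditional probability at most $r_1\int_{T/2}^\infty(1-G(x))\,dx$.
- A server fed at rate $r_0$ and idle at time $-t$ is busy at time $0$ with probability tending to $r_0/(1+r_0)$ as $t\to\infty$. This is the key renewal theorem, which applies because each cycle contains an exponential idle period.

Letting first $\lambda\to\infty$ and then $T\to\infty$, we find that $P$ tends in mean to $r_0/(1+r_0)=q_l/q_{l-1}$. Since $\mathrm{Var}[Y_l\mid\mathcal H]\le1/n_l\to0$, the same is true of $Y_l$. This proves (3.1).

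We have now matched $q_1,\ldots,q_k$ with a scheme of availability $k$. If $p_l=0$ for $l>k$, we are done. Otherwise we let $k$ tend to infinity sufficiently slowly with $\lambda$. This completes the proof of Theorem 2.

## 4. Optimal Gradings and Optimal Moments

We begin with Theorem 3. Fix $w\ge0$, and put $w_1=w$ and $w_{l+1}=g(w_l)$. Expanding $(p_l-2w_lq_l)^2\ge0$ gives
$$\frac{p_l^2}{q_l}\ge4w_lp_l-4w_l^2q_l=4w_lq_{l-1}-4w_{l+1}q_l.$$
The right-hand side telescopes. Since $q_0=1$ and $q_k=B$, we obtain
$$\sum_{1\le l\le k}\frac{p_l^2}{q_l}\ge4\bigl(w-B\,g_k(w)\bigr).\tag{4.1}$$
Theorem 1 now yields (1.4).

Equality holds in (4.1) when $q_l=q_{l-1}/(1+2w_l)$ for $1\le l\le k$. The product $\prod_{l\le k}(1+2w_l)$ increases continuously from $1$ to $\infty$ with $w$, so there is a unique $w$ for which this distribution has $q_k=B$. This $w$ attains the maximum in (1.4), because (4.1) holds for all $w$. Theorem 2 then shows that (1.4) is attained in the limit. In the optimal grading, the $l$-th group has about $2\lambda w_lq_{l-1}$ servers.

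To prove (1.5), we need the growth of $g_l$. We have
$$\frac1{g(w)}=\frac1w-\frac1{1+w}.\tag{4.2}$$
Hence the first $t$ with $g_t(w)\ge2$ satisfies $t\sim1/w$ as $w\to0$. At that point $g_t(w)<6$. Since $x^2\le g(x)\le(x+1)^2-1$, we have $2^{2^i}\le g_{t+i}(w)\le7^{2^i}$ for $i\ge0$. Thus, uniformly for $M\ge2$,
$$\min\{l:g_l(w)\ge M\}=\frac{1+o(1)}{w}+\log_2\log M.\tag{4.3}$$

Put $d=\varepsilon(1-B)/\bigl(4(1-\varepsilon)\bigr)\sim\varepsilon/4$. The optimal occupancy is at least $1-\varepsilon$ if and only if
$$w-B\,g_k(w)\le d\quad\text{for all }w\ge0.\tag{4.4}$$
Suppose that $g_k(d)\ge1/B$. Since $g_k$ is convex and vanishes at $0$, we have $Bg_k(w)\ge w/d\ge w$ for $w\ge d$. So (4.4) holds, and (4.3) gives the upper bound in (1.5).

Conversely, fix $\eta>0$ and apply (4.4) with $w=(1+\eta)d$. This gives $g_k(w)\ge\eta d/B$. If $B\le d^3$, then eventually $\eta d/B\ge B^{-1/2}$, and (4.3) yields
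$$k\ge\frac{1-o(1)}{(1+\eta)d}+\log_2\log\frac1B.$$
If $B>d^3$, then $\log_2\log(1/B)=o(1/d)$. In this case (4.2) yields
$$k\ge\frac1w-\frac1{g_k(w)}\ge\frac1{(1+\eta)d}-\frac{B}{\eta d},$$
which gives the same bound. Letting $\eta\to0$ completes the proof of Theorem 3.

We turn to Theorem 4. By Theorems 1 and 2, we must minimize $\mathrm{Ex}[L^m]$ subject to $B=0$ and $\sum_lp_l^2/q_l\le\delta$, where $\delta=\varepsilon/(1-\varepsilon)$. For a bounded, absolutely continuous function $\varphi$ with $\varphi(0)=1$, put
$$X(\varphi)=\int_0^\infty\varphi'(x)^2\,dx,\qquad Y(\varphi)=\int_0^\infty x^{m-1}\varphi(x)^2\,dx.$$

For $\kappa>0$, the decaying solution of $\psi''=\kappa x^{m-1}\psi$ with $\psi(0)=1$ is a multiple of $\sqrt x\,K_\nu(2\nu\sqrt\kappa\,x^{1/(2\nu)})$, where $K_\nu$ is the modified Bessel function (see Watson [W1]). It is positive and decreasing. The expansion
$$2K_\nu(z)=\Gamma(\nu)(z/2)^{-\nu}+\Gamma(-\nu)(z/2)^\nu+O(z^{2-\nu})$$
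shows that $-\psi'(0)=a\kappa^\nu$, where $a=\nu^{2\nu}\Gamma(1-\nu)/\Gamma(1+\nu)$. Writing $\varphi=\psi+(\varphi-\psi)$ and integrating by parts, we get
$$X(\varphi)+\kappa Y(\varphi)\ge a\kappa^\nu,$$
with equality for $\varphi=\psi$. Optimizing over $\kappa$ gives $X^mY\ge a^{m+1}(1-\nu)^m\nu$. Equivalently,
$$\bigl(4X(\varphi)\bigr)^m\,m\,Y(\varphi)\ge C_m,\tag{4.5}$$
again with equality for $\psi$.

For the lower bound, let $\varphi$ interpolate linearly between the values $\varphi(l)=\sqrt{q_l}$. Since $p_l^2/q_l\ge4(\sqrt{q_{l-1}}-\sqrt{q_l})^2$, we have $4X(\varphi)\le\delta$. We also have
$$mY(\varphi)\le\sum_{l\ge0}\bigl((l+1)^m-l^m\bigr)q_l=\mathrm{Ex}[L^m].$$
Thus (4.5) gives $\mathrm{Ex}[L^m]\ge C_m/\delta^m$.

For the upper bound, take $\kappa=1$ and $q_l=\psi(l\theta)^2$. As $\theta\to0$,
$$\sum_{l\ge1}\frac{p_l^2}{q_l}\sim4\theta X(\psi),\qquad\mathrm{Ex}[L^m]\sim\frac{mY(\psi)}{\theta^m}.$$
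These Riemann sums converge by domination, because $\log\psi(x)\sim-2\nu x^{(m+1)/2}$ and $\psi'/\psi=O\bigl((1+x)^{(m-1)/2}\bigr)$. Choosing $\theta=(1-o(1))\delta/(4X(\psi))$ so as to meet the constraint completes the proof of Theorem 4.

## 5. Adaptive Search

An adaptive search need not be monotone, so Lemma 1 is not available. We use relative entropy instead. The following lemma is a special case of a result of Cryan, Guo and Mousa [C]. We include a short proof.

**Lemma 2:** *Suppose that a random $(b+1)$-element subset of $\{1,\ldots,n\}$ has relative entropy $D$ with respect to the uniform distribution. Then deleting a uniformly random element leaves a $b$-element subset with relative entropy at most $bD/(b+1)$.*

*Proof:* List the elements in random order as $\xi_1,\ldots,\xi_{b+1}$, and put
$$d_r=\log(n-r+1)-H(\xi_r\mid\xi_1,\ldots,\xi_{r-1}),$$
where $H$ denotes entropy. The two relative entropies are $d_1+\cdots+d_{b+1}$ and $d_1+\cdots+d_b$, so it suffices to show that $d_{r+1}\ge d_r$.

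Given $\xi_1,\ldots,\xi_{r-1}$, the variables $\xi_r$ and $\xi_{r+1}$ have the same distribution on $N=n-r+1$ points, and they are never equal. Independent copies of them would be unequal with probability at most $1-1/N$. Their conditional mutual information $I$ is therefore at least $\log(N/(N-1))$. Finally, $d_{r+1}-d_r=I-\log(N/(N-1))$. ∎

We now prove Theorem 5. The set of busy servers is an irreducible Markov chain, and its size has the distribution $\pi_b$ whatever the search. Let $P_b$ be its equilibrium distribution given that its size is $b$. Put
$$u_b=\binom nbP_b,\qquad D_b=\sum_SP_b(S)\log u_b(S).$$
Thus $D_b$ is the relative entropy of $P_b$, and $D_0=D_n=0$. Let $A(S,i)$ be the probability that a customer engages server $i$ when the busy set is $S$.

Until it probes $i$, the search cannot distinguish $S$ from $S\cup\{i\}$. So in the state $S\cup\{i\}$ it probes the busy server $i$ with probability at least $A(S,i)$. Let $c_b$ be the mean number of busy servers probed when $b$ are busy. Then $c_0=0$ and $c_n=n$. For $0<b<n$ we have
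$$c_b\ge\sum_{|S|=b-1}\ \sum_{i\notin S}A(S,i)P_b(S\cup\{i\})
=\frac b{n+1-b}\sum_{S,i}P_{b-1}(S)A(S,i)\frac{u_b(S\cup\{i\})}{u_{b-1}(S)}.$$
Let $P_b^+$ be the distribution obtained from $P_{b-1}$ by an arrival, and $P_b^-$ that obtained from $P_{b+1}$ by a departure. Jensen's inequality gives
$$c_b\ge\frac{b\,e^{a_b}}{n+1-b},\qquad\text{where}\quad a_b=\sum_SP_b^+(S)\log u_b(S)-D_{b-1}.\tag{5.1}$$

Since $\lambda\pi_{b-1}=b\pi_b$, the balance equations for $0<b<n$ read
$$(\lambda+b)P_b=bP_b^++\lambda P_b^-.$$
Multiply by $\log u_b$ and sum. By Gibbs's inequality, $\sum_SP_b^-(S)\log u_b(S)$ is at most the relative entropy of $P_b^-$. By Lemma 2, this is at most $bD_{b+1}/(b+1)$. Hence
$$b\,a_b\ge(\lambda+b)D_b-\frac{\lambda b}{b+1}D_{b+1}-b\,D_{b-1}.\tag{5.2}$$

Let $\tau\ge0$, and put $M_b=n+1-b+\tau$. From (5.1) we have $c_b\ge b(1+a_b)/M_b$. Multiply this by $\pi_b$, sum over $b$, apply (5.2), and collect the coefficient of each $D_b$. The result is
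$$\mathrm{Ex}[C]\ge\sum_{0\le b\le n}\pi_b\frac{n+1+\tau}{M_b}+\sum_{0<b<n}\pi_b\gamma_bD_b,\tag{5.3}$$
where, for $b\le n-2$,
$$\gamma_b=\frac{\lambda+b}{M_b}-\frac{b-1}{M_b+1}-\frac{\lambda}{M_b-1}
=\frac{n+1+\tau}{M_b(M_b+1)}-\frac{\lambda}{M_b(M_b-1)}.$$
For $b=n-1$ the term $\lambda/(M_b-1)$ is absent, so $\gamma_{n-1}>0$.

Suppose first that $\lambda\le(n+1)/2$, and take $\tau=0$. For $b\le n-2$ we have $M_b\ge3$, so $\gamma_b\ge0$. Thus (5.3) gives $\mathrm{Ex}[C]\ge R(n,\lambda)$.

For general $\lambda\le n$, take $\tau=\log^2n$. We have
$$\gamma_b\ge-\frac{2(n+1)}{M_b(M_b^2-1)},\qquad D_b\le\log\binom nb\le(M_b-1)\log n.$$
Writing $J$ for the number of idle servers, we obtain from (5.3)
$$\mathrm{Ex}[C]\ge\Bigl(1-\frac2{\log n}\Bigr)(n+1)\,\mathrm{Ex}\Bigl[\frac1{J+1+\tau}\Bigr].\tag{5.4}$$
This must be compared with $R(n,\lambda)=(n+1)\,\mathrm{Ex}[1/(J+1)]$.

Put $t=\log^3n$. For $J\ge t$, the presence of $\tau$ changes $1/(J+1)$ by a factor $1-O(1/\log n)$. To handle smaller $J$, note that
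$$\frac{\Pr[J=j+1]}{\Pr[J=j]}=\frac{n-j}{\lambda}\ge1-\frac jn.$$
Hence $\Pr[J=j]\ge\frac12\Pr[J=i]$ whenever $i\le j\le\sqrt n$. The values $J<t$ therefore contribute at most a fraction
$$O\Bigl(\frac{\log t}{\log(\sqrt n/t)}\Bigr)=O\Bigl(\frac{\log\log n}{\log n}\Bigr)$$
of $\mathrm{Ex}[1/(J+1)]$. With (5.4), this completes the proof of Theorem 5.

## 6. Constant Service Times

The scheme for Theorem 6 visits groups of servers cyclically. We shall show that such a search gains from any imbalance among the groups, and that constant service times create an imbalance.

Take $20$ groups of $N$ servers, indexed modulo $20$. Thus $n=20N$. Let $\lambda=\rho n$, where $\rho=1-\eta$ and $\eta>0$ is a small constant. A customer chooses a group $a$ uniformly, and then probes independent uniformly random servers from groups $a,a+1,a+2,\ldots$, giving up after $N$ probes. All service times equal $1$. We fix $\eta$ first and then let $N\to\infty$.

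Let $Y=(Y_a)$ be the vector of busy fractions of the groups. Let $\bar Y$ be their average, and put
$$E=1-\bar Y,\qquad V=\sum_a(Y_a-\bar Y)^2.$$

The number of busy servers is at most the number $K$ of arrivals in the last unit of time, which is Poisson with mean $\rho n$. So $\Pr[E<\eta/2]$ is exponentially small in $N$. When $E\ge\eta/2$, a customer is lost with probability at most $(1-\eta/2)^{N-20}$. Thus $B$ is exponentially small. The number of busy servers differs from $K$ with probability at most $\lambda B$. Consequently the event $\mathcal G=\{\eta/2\le E\le2\eta\}$ fails with exponentially small probability, and
$$\mathrm{Ex}[(E-\eta)^2]=O(1/N),\qquad\mathrm{Ex}[E^{-1};\mathcal G]=1/\eta+O(1/N).\tag{6.1}$$
Moreover $\varepsilon=\eta+\rho B$, so the right-hand side of (1.3) differs from $1/\eta$ by an exponentially small amount.

We first estimate the gain from imbalance. Given $Y$, the mean number of probes is at most $\Lambda(Y)/(1-\Pi(Y))$, where
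$$\Pi(Y)=\prod_aY_a,\qquad\Lambda(Y)=\frac1{20}\sum_a\sum_{0\le l<20}Y_aY_{a+1}\cdots Y_{a+l-1}.$$
By cyclic symmetry, the Taylor expansion of $\Lambda$ about the constant vector $\bar Y$ has no linear term. Hence
$$\Lambda(Y)\le\frac{1-\bar Y^{20}}{E}+c_1V.$$
Since $(\log y)''\le-1$ on $(0,1]$, we also have
$$\Pi(Y)\le\bar Y^{20}e^{-V/2}\le\bar Y^{20}-c_2V$$
when $\bar Y\ge1/2$. Here $c_1$ and $c_2$ are positive absolute constants. If $\eta$ is small enough, then on $\mathcal G$
$$\frac{\Lambda}{1-\Pi}-\frac1E=\frac{E\Lambda-(1-\Pi)}{E(1-\Pi)}\le-\frac{c_2}2V.$$
Off $\mathcal G$ there are at most $N$ probes. By (6.1), therefore,
$$\mathrm{Ex}[\min(L,N)]\le\frac1\eta-\frac{c_2}2\,\mathrm{Ex}[V]+O(1/N).\tag{6.2}$$
It will suffice to prove that $\mathrm{Ex}[V]=\Omega(N^{-1/2})$.

Customers are admitted to group $a$ at the rate
$$N\rho\,(1-Y_a)\sum_{0\le l<N}Y_{a-1}\cdots Y_{a-l}.$$
Put $x_a=Y_a-\rho$. Near $x=0$, this rate divided by $N$ equals
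$$\rho-\frac\rho\eta\,x_a+\sum_{i\ge1}\rho^ix_{a-i}+O(|x|^2+1/N).$$

Let $\zeta=e^{2\pi i/20}$ and $Z(t)=\sum_a\zeta^aY_a(t)$. Let $U(t)$ be a process that jumps by $\zeta^a/N$ at each admission to group $a$. Since service times equal $1$, we have $Z(t)=U(t)-U(t-1)$. By the expansion above,
$$dU=(-\mu Z+\Delta)\,dt+dW,\qquad\mu=\frac\rho\eta-\frac{\rho\zeta}{1-\rho\zeta},\tag{6.3}$$
where $W$ is a martingale and $\Delta=O(|x|^2+1/N)$. The bound on $\Delta$ holds for all $x$, because the total rate of admissions never exceeds $\lambda$.

We claim that, for small $\eta$, the equation
$$z+\mu(1-e^{-z})=0\tag{6.4}$$
has a root with positive real part. Put $\beta=\frac12\cot(\pi/20)=3.156\ldots$. Since $\zeta/(1-\zeta)=-\frac12+i\beta$, we have
$$1/\mu=\eta+(\tfrac12+i\beta)\eta^2+O(\eta^3).$$
The map $z\mapsto2\pi i-\log(1+z/\mu)$ is a contraction near $2\pi i$. Its fixed point solves (6.4) and satisfies
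$$z=2\pi i\Bigl(1-\frac1\mu+\frac1{\mu^2}\Bigr)-\frac{2\pi^2}{\mu^2}+O(\eta^3).$$
Hence $\mathrm{Re}\,z=2\pi(\beta-\pi)\eta^2+O(\eta^3)$. This is positive because $\beta>\pi$, which proves the claim. We now fix $\eta$ and this root $z$.

Define
$$\Psi(t)=\int_{(t-1,t]}\bigl(1-e^{-z(r+1-t)}\bigr)\,dU(r).$$
At most $20N$ customers are admitted in a unit of time, so $\Psi$ is bounded. Differentiating, and then using (6.3) and (6.4), we get
$$d\Psi=(1-e^{-z})\,dU-z(Z-\Psi)\,dt=z\Psi\,dt+(1-e^{-z})(\Delta\,dt+dW).$$
Multiply by $e^{-zt}$ and integrate over $(0,\infty)$. Since $\Psi$ is bounded and $\mathrm{Re}\,z>0$, we obtain
$$-\frac{\Psi(0)}{1-e^{-z}}=I+M,\qquad I=\int_0^\infty e^{-zt}\Delta\,dt,\qquad M=\int_0^\infty e^{-zt}\,dW.$$
The left-hand side is determined by the history $\mathcal F_0$ up to time $0$, whereas $\mathrm{Ex}[M\mid\mathcal F_0]=0$. Therefore $M=\mathrm{Ex}[I\mid\mathcal F_0]-I$. By stationarity,
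$$\mathrm{Ex}|M|\le2\,\mathrm{Ex}|I|=O\bigl(\mathrm{Ex}|x|^2+1/N\bigr).\tag{6.5}$$

On the other hand, $W$ has jumps of modulus $1/N$ at mean rate $\lambda(1-B)$. So
$$\mathrm{Ex}|M|^2=\frac{\lambda(1-B)}{2N^2\,\mathrm{Re}\,z}=\Omega(1/N).$$
The quadratic variation of $M$ is at most $N^{-2}\sum_te^{-2t\,\mathrm{Re}\,z}$, summed over the Poisson arrival times $t>0$. Burkholder's inequality therefore gives $\mathrm{Ex}|M|^4=O(1/N^2)$. By Hölder's inequality,
$$\mathrm{Ex}|M|\ge\frac{(\mathrm{Ex}|M|^2)^{3/2}}{(\mathrm{Ex}|M|^4)^{1/2}}=\Omega(N^{-1/2}).$$

Thus (6.5) implies $\mathrm{Ex}|x|^2=\Omega(N^{-1/2})$. Since $|x|^2=V+20(E-\eta)^2$, it follows from (6.1) that $\mathrm{Ex}[V]=\Omega(N^{-1/2})$. By (6.2), the inequality (1.3) fails for all sufficiently large $N$.

Finally, fix such an $N$ and take any number of disjoint copies of the system, letting each customer choose a copy uniformly. Scaling $\lambda$ by the number of copies leaves $n/\lambda$ and the distribution of $L$ unchanged. This completes the proof of Theorem 6.

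## 7. Conclusion

For DFR service times, condition (1.2) describes all the search-length distributions that hunting can attain in a large system. Three questions remain open.

First, we conjecture that for exponential service times $\mathrm{Ex}[C]\ge R(n,\lambda)$ for all $n$ and $\lambda$. We have proved this exactly only for $\lambda\le(n+1)/2$, and asymptotically for $\lambda\le n$.

Second, we do not know the attainable distributions for constant service times. They satisfy (2.3), but need not satisfy (1.1).

Third, Theorem 3 concerns hunting. It would be interesting to find its analogue for gradings in which the choice among the accessible idle trunks may depend on the state of the whole system.
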